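\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{\bf $\epsilon$-Nets from Logarithmically Many Samples:\\
Chance-Constrained Planning with Near-Gaussian Uncertainty Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
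We study trajectory planning under a joint chance constraint with risk level $\epsilon$, when the uncertainty is known only through samples. Distribution-free methods pay a factor $1/\epsilon$ in sample size. We remove this factor for near-Gaussian uncertainty of any dimension, and for any family of collision events of VC dimension $d$, at the price of competing with the optimum at a power of $\epsilon$. For an unknown Gaussian law and $C/\log(1/\epsilon)\le\delta\le1$, order $\delta^{-2}(d\log(1/\epsilon)+\log(1/\beta))$ samples yield a program whose feasible plans, with confidence $1-\beta$, all have risk at most $\epsilon$, and whose value is at most the optimal cost at risk $\epsilon^{1+\delta}$. This sample size is minimax optimal up to constants when $\delta,\beta$ are small and $d\ge64$. With a larger fixed power of $\epsilon$, order $d\log(1/\epsilon)+\log(1/\beta)$ samples also suffice for mixtures with weights bounded below whose modes are within bounded two-sided $\chi^2$-divergence of Gaussians. No mode labels are needed, and a small constant fraction of the data may be corrupted. The proofs rest on a dimension-free lower-tail inequality for linear combinations of Gaussian samples. The results concern sample size: the constants are large, and no efficient algorithm is claimed.
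\end{abstract}

\section{INTRODUCTION}

An autonomous vehicle seldom knows where the obstacles around it will be. A chance constraint asks that its probability of collision over the whole horizon be at most $\epsilon$. The values of $\epsilon$ that matter are so small that the available data may contain no collision, even for an unsafe plan. The planner must then extrapolate, and we would like to know how much data this takes.

The scenario approach does not extrapolate. It enforces the constraints on the observed samples, and it applies to any distribution, for convex \cite{CG} and non-convex \cite{ATC,Sessa} problems. If the collision events have VC dimension $d$, the $\epsilon$-net theorem \cite{HW} guarantees safety with confidence $1-\beta$ from
\begin{equation}\label{eq:net}
O\big(\epsilon^{-1}(d\log(1/\epsilon)+\log(1/\beta))\big)
\end{equation}
samples. Without a model, the factor $\epsilon^{-1}$ is unavoidable.

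Lefkopoulos and Kamgarpour \cite{LK19} proposed a Gaussian model with unknown moments as a way around this cost. As in \cite{BOW}, they choose a face of each polyhedral obstacle in advance and divide the risk by Boole's inequality. They then tighten each half-space constraint with confidence bounds on the moments. The method was refined in \cite{LK21} and applied mode by mode to Gaussian mixtures in \cite{RAK}. It depends on the reduction to half-spaces, which can make an easy problem infeasible, and its guarantee needs an exact model. The driving experiment in \cite{LK19} stayed safe with non-Gaussian data, and that paper closes by pointing to the distribution model and to Boole's inequality as the things to improve.

Other ways of reducing the dependence on $\epsilon$ also have restrictions. Nemirovski and Shapiro \cite{NS} obtain logarithmic dependence by dilating the scenarios, using convexity of the constraints in the uncertainty. Decision scaling \cite{CDLS} saves a polynomial factor as $\epsilon\to0$. Lam and Li \cite{LL} simulate from a fitted parametric model, with a loss that grows with the number of parameters.

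We show that near-Gaussian data allow the factor $\epsilon^{-1}$ in \eqref{eq:net} to be deleted, with no convexity and no dependence on the dimension of the uncertainty. The planner uses random linear combinations of the samples as scenarios. There are three results.
\begin{itemize}
\item For Gaussian data and $C/\log(1/\epsilon)\le\delta\le1$, the factor $\epsilon^{-1}$ becomes $\delta^{-2}$. The planner is safe at level $\epsilon$ and does as well as any plan of risk $\epsilon^{1+\delta}$ (Theorem~\ref{thm:gauss}).
\item The saving survives a wrong model. Suppose the law is a mixture with weights bounded below, and each mode is within bounded two-sided $\chi^2$-divergence of some Gaussian. Then the factor $\epsilon^{-1}$ becomes a constant, and the planner does as well as any plan of risk $\epsilon^{O(1)}$. The samples are unlabeled, and a small constant fraction may be adversarial (Theorem~\ref{thm:robust}).
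\item For small $\delta,\beta$ and $d\ge64$, no planner improves the Gaussian sample size by more than a constant factor in the worst case (Theorem~\ref{thm:lower}).
\end{itemize}

The estimator we use is the classical unbiased estimator of normal probabilities \cite{LR,GO}, written in a form that allows fewer samples than dimensions. The closest analysis we know is that of Klartag and Regev \cite{KR}. They used hypercontractivity to show that a random $n$-dimensional subspace accurately samples any subset of a sphere of measure at least $Ce^{-cn^{1/3}}$. We use a second-moment estimate in that spirit. For an event of probability $e^{-L}$, however, it gives concentration only when $n$ is at least of order $L^2$. We need $n$ of order $L$, where the standard deviation of the estimator can exceed its mean exponentially. To tolerate a wrong model, we also need failure probability $e^{-\Lambda n}$ with $\Lambda$ arbitrarily large. The tool that provides both is Lemma~\ref{lem:poly}, a small-ball inequality for averaged polynomials. Unlike that of the Carbery--Wright inequality \cite{CW} for a single evaluation, its exponent does not deteriorate with the degree.

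\subsubsection*{Notation}
We write $\gamma$ for the standard Gaussian measure on a space of vectors or matrices. For a function, $\|\cdot\|$ is the norm of $L^2(\gamma)$, and for a matrix it is the operator norm. The all-ones vector is $\one$. A \emph{frame} is a uniformly distributed matrix with orthonormal columns. The symbols $\E_U$ and $\Pr_U$ average over $U$ alone. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural.

\section{PROBLEM STATEMENT}

\subsection{Planning with a joint chance constraint}

The uncertainty is a random vector $\xi\in\R^D$ with unknown law $P$. A plan $\bu$ in a Borel subset $\cU$ of a Euclidean space has a cost $J(\bu)\ge0$ and a known collision event $A_\bu\subseteq\R^D$. For $\epsilon\in(0,1/2)$, the problem is
\begin{equation}\label{eq:ccp}
J^*(\epsilon):=\inf\{J(\bu):\ \bu\in\cU,\ P(A_\bu)\le\epsilon\},
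\end{equation}
with $\inf\emptyset=\infty$. We call $P(A_\bu)$ the risk of $\bu$. We assume that $\{(\bu,\xi):\xi\in A_\bu\}$ is Borel, so events of the form ``there is a plan such that\dots'' are universally measurable. The only other assumption on the constraints is combinatorial, and it is in force throughout.

\begin{assumption}\label{ass:growth}
There are integers $d,F\ge1$ such that, for any $n\ge d$ points $\xi^1,\dots,\xi^n$, the plans produce at most $(eFn/d)^d$ different sets $\{i:\xi^i\in A_\bu\}$.
\end{assumption}

By Sauer's lemma, this holds with $F=1$ if the collision events have VC dimension at most $d$.

It also covers the problem of \cite{LK19}. There $\bu=(u_0,\dots,u_{N-1})\in\R^{Nn_u}$ drives a system $x_{t+1}=\mathsf A_tx_t+\mathsf B_tu_t$ among $N_o$ polyhedra, and
\begin{equation}\label{eq:poly}
A_\bu=\Big\{\xi:\ \bigvee_{t=1}^{N}\bigvee_{j=1}^{N_o}\bigwedge_{i=1}^{F_j}\ \varphi^t_{ij}(x_t,\xi)\le0\Big\},
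\end{equation}
where each face function $\varphi^t_{ij}$ is affine in $x_t$. We allow any Borel dependence on $\xi$, for instance through the heading of another car. Put $d=Nn_u$ and $F=N\sum_jF_j$. Membership of $n$ points in $A_\bu$ is decided by $Fn$ affine inequalities in $\bu\in\R^d$. These have at most $(eFn/d)^d$ truth patterns, so Assumption~\ref{ass:growth} holds.

For a confidence parameter $\beta\in(0,1/2)$, our sample sizes are multiples of
\[
H:=d\log(F/\epsilon)+\log(1/\beta).
\]

\subsection{Reformulation with recombined samples}

Given $n\ge3$ samples, arranged as $\Xi=[\xi_1\ \cdots\ \xi_n]$, let $a$ be uniform on the sphere
\[
\cW_n:=\Big\{a\in\R^n:\ \sum_ia_i=1,\ \sum_ia_i^2=1\Big\},
\qquad\text{and set}\qquad
\hP(A):=\Pr\nolimits_a(\Xi a\in A).
\]
If the samples are independent with a common Gaussian law, every combination $\Xi a$ with $a\in\cW_n$ has that same law. The measure $\hP$ depends on the data only through the sample mean and covariance, but it is not the fitted Gaussian. We replace \eqref{eq:ccp} by
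\begin{equation}\label{eq:prog}
\inf\{J(\bu):\ \bu\in\cU,\ \hP(A_\bu)<\tau\}
\end{equation}
for a threshold $\tau$ chosen below. This program involves neither a choice of faces nor an allocation of risk.

\section{SAMPLE RECOMBINATION APPROACH}

Until Section~\ref{sec:guar}, the samples are independent with a common Gaussian law $Q=\mathcal N(\mu,\Sigma)$, possibly singular. The weights sum to one, so when studying a single event we may pull it back by $y\mapsto\mu+\Sigma^{1/2}y$ and assume $Q=\gamma$.

Besides Hermite expansions and Gaussian concentration for Lipschitz functions, we use four known facts. Let $\mathsf T_\rho f(y)=\int f(\rho y+\sqrt{1-\rho^2}\,z)\,d\gamma(z)$.
\begin{itemize}
\item[(F1)] Reverse hypercontractivity \cite{Borell}. If $r>0$, $0<r_0<1$ and $\rho^2(1+r)\le1-r_0$, then $\int(\mathsf T_\rho1_A)^{-r}d\gamma\le\gamma(A)^{-r/r_0}$.
\item[(F2)] Gaussian H\"older inequality \cite[Thm.~1]{CDP}. If $G$ is a standard Gaussian matrix, $a_1,\dots,a_j$ are unit vectors and $\Gamma=\|[a_1\cdots a_j]\|^2$, then $\Pr(Ga_1,\dots,Ga_j\in A)\le\gamma(A)^{j/\Gamma}$.
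\item[(F3)] If $v_1,\dots,v_j$ are independent uniform unit vectors in $\R^m$ and $j\le m$, then $\Pr(\|[v_1\cdots v_j]\|>1+C\sqrt{j/m}+x)\le2e^{-cmx^2}$ for $x\ge0$ \cite[Thm.~5.58]{Ver}.
\item[(F4)] If $v$ is a uniform unit vector in $\R^m$ and $\Pi$ is an orthogonal projection of rank $\nu$, then $\Pr(|\Pi v|^2\le y\nu/m)\le(ey)^{\nu/2}$ \cite[Lemma~2.2]{DG}. Also, each coordinate of $v$ has moment generating function at most $e^{x^2/(2m)}$.
\end{itemize}

\subsection{Lower-tail inequalities for one event}

The first lemma lets us analyze any convenient distribution of weights in place of the uniform one.

\begin{lemma}\label{lem:transfer}
Let $\omega$ be a probability measure on $\cW_n$, possibly random but independent of $\Xi$, and let $\hP_\omega(A)=\omega\{a:\Xi a\in A\}$. For any Borel-indexed family $\cA$ of events and any $x>0$,
\[
\Pr\Big(\inf_{A\in\cA}\hP(A)<x/2\Big)\le2\Pr\Big(\inf_{A\in\cA}\hP_\omega(A)<x\Big).
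\]
\end{lemma}

\begin{proof}
Let $O$ be an independent uniform element of the group of orthogonal matrices fixing $\one$. This group is transitive on $\cW_n$, so $\E_{O,\omega}\,\omega\{a:\Xi Oa\in A\}=\hP(A)$. If $\hP(A)<x/2$, Markov's inequality gives $\omega\{a:\Xi Oa\in A\}<x$ with conditional probability at least $1/2$. Since $(\Xi O,\omega)$ has the law of $(\Xi,\omega)$, the claim follows.
\end{proof}

In Lemmas~\ref{lem:poly}--\ref{lem:hit}, the integers $b,K,m$ satisfy $1\le b,K\le m/8$. The matrices $G,G'\in\R^{D\times m}$ are standard Gaussian, $U,V\in\R^{m\times b}$ are frames, and all four are independent. We will use $G$ to turn an arbitrary indicator function into a polynomial with a small error, and $G'$ to sample that polynomial. We treat the second step first.

\begin{lemma}\label{lem:poly}
For every polynomial $q$ on $\R^{D\times b}$ of degree at most $K$ and every $\lambda\ge1$,
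\[
\Pr\big(\E_U\,q(GU)^2<e^{-(2\lambda+13)K}\|q\|^2\big)\le2e^{-\lambda K}.
\]
\end{lemma}

\begin{proof}
Assume $\|q\|=1$. Let $|\nabla^kq|^2$ be the sum of the squares of all ordered partial derivatives of order $k$. The Hermite expansion gives $\int|\nabla q|^2d\gamma\le K\|q\|^2$, and by iteration $\int|\nabla^kq|^2d\gamma\le K^k$. Put
\[
\alpha_k:=K^{-k}\,\E_U|\nabla^kq(GU)|^2,\qquad0\le k\le K.
\]
We show that some $\alpha_k$ is large, and then that $\alpha_0$ controls all of them.

\emph{Step 1: some derivative is large.} The function $\Theta=\sum_{k=0}^K|\nabla^kq|^2/k!$ is positive, and $\int\Theta\,d\gamma\ge1$. By Cauchy--Schwarz,
\[
|\nabla\Theta|\le2\sum_{k<K}\frac{|\nabla^kq|\,|\nabla^{k+1}q|}{k!}\le2\sqrt K\,\Theta .
\]
Thus $\log\Theta$ is $2\sqrt K$-Lipschitz, and Gaussian concentration gives $\int\Theta\,d\gamma\int\Theta^{-1}d\gamma\le e^{4K}$. For each $U$ the matrix $GU$ has law $\gamma$, so $\E(\E_U\Theta(GU))^{-1}\le e^{4K}$ by Jensen's inequality. Hence, except with probability $e^{-\lambda K}$,
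\begin{equation}\label{eq:some}
e^{-(\lambda+4)K}\le\E_U\Theta(GU)=\sum_{k=0}^K\alpha_k\frac{K^k}{k!}\le e^K\max_k\alpha_k.
\end{equation}

\emph{Step 2: a Bernstein inequality for frames.} Let $\mathcal L_{ij}$ be differentiation along $U\mapsto\exp(t(e_ie_j^\top-e_je_i^\top))U$ at $t=0$. Every polynomial $p(U)$ of degree at most $K$ satisfies
\begin{equation}\label{eq:bern}
\E_U\sum_{i<j}(\mathcal L_{ij}p)^2\le K(K+m)\,\E_U\,p^2.
\end{equation}
Indeed, the left side is the quadratic form of the self-adjoint Casimir operator $-\sum_{i<j}\mathcal L_{ij}^2$. As a representation of the orthogonal group, the space of such polynomials is a quotient of a direct sum of tensor powers $(\R^m)^{\otimes k}$ with $k\le K$. On $(\R^m)^{\otimes k}$ the operator equals
\[
k(m-1)I+\sum_{r\ne s}(\mathsf S_{rs}-\mathsf C_{rs}).
\]
Here $\mathsf S_{rs}$ swaps factors $r$ and $s$, and $\mathsf C_{rs}\succeq0$ acts on those factors as $\sum_{i,j}e_ie_j^\top\otimes e_ie_j^\top$. Its eigenvalues are therefore at most $k(m-1)+k(k-1)\le K(K+m)$.

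At a given $U$, the sum $\sum_{i<j}(\mathcal L_{ij}p)^2$ does not depend on the orthonormal basis $(e_i)$. Choose the columns of $U$, followed by those of an orthogonal completion $U_\perp$, and keep only the rotations that mix the two groups. For $p(U)=q(GU)$ these contribute the squared Frobenius norm of $G_\perp^\top\nabla q(GU)$, where $G_\perp=GU_\perp$. Apply this to every ordered partial derivative of $q$ of order $k-1$ and add. By \eqref{eq:bern},
\begin{equation}\label{eq:descend}
\E_U\tr(G_\perp^\top S_kG_\perp)\le(K+m)K^k\alpha_{k-1},\qquad1\le k\le K,
\end{equation}
where $S_k\succeq0$ is a $D\times D$ matrix that depends only on $GU$ and has trace $|\nabla^kq(GU)|^2$.

\emph{Step 3: descent to $k=0$.} Put $\theta=e^{-\lambda-6}$ and $\nu=m-b$. Call $U$ $k$-bad if $\tr(G_\perp^\top S_kG_\perp)<\theta\nu\tr S_k$, and let $\alpha_k'$ be the contribution of the $k$-bad frames to $\alpha_k$.

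For fixed $U$, the matrix $G_\perp$ is standard Gaussian and independent of $GU$. Given $GU$ with $S_k\ne0$, the ratio $\tr(G_\perp^\top S_kG_\perp)/\tr S_k$ is a convex combination of $\chi^2_\nu$ variables. By convexity its Laplace transform at $x>0$ is at most $(1+2x)^{-\nu/2}$. Taking $x=1/(2\theta)$ bounds the conditional probability of being $k$-bad by $(e\theta)^{\nu/2}\le(e\theta)^{3K}$. It follows that
\[
\E\sum_{k=1}^K\alpha_k'\le K(e\theta)^{3K}\le e^{-(3\lambda+14)K}.
\]
So $\sum_k\alpha_k'\le e^{-(2\lambda+14)K}$ except with probability $e^{-\lambda K}$.

Since $K+m\le2\nu$, inequality \eqref{eq:descend} gives $\alpha_k\le(2/\theta)\alpha_{k-1}+\alpha_k'$. Iterating,
\[
\max_k\alpha_k\le e^{(\lambda+7)K}\Big(\alpha_0+\sum_k\alpha_k'\Big).
\]
With \eqref{eq:some}, this yields $\alpha_0\ge e^{-(2\lambda+12)K}-e^{-(2\lambda+14)K}\ge e^{-(2\lambda+13)K}$.
\end{proof}

\begin{lemma}\label{lem:smooth}
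Let $f:\R^{D\times b}\to[0,1]$ be Borel, let $0<\sigma<1$, and put $\bar\sigma=\sqrt{1-\sigma^2}$. Define $g(z)=\E_Uf(\bar\sigma GU+\sigma z)$, and let $q$ be the orthogonal projection of $g$ onto the polynomials of degree at most $K$. Then $\E\|g-q\|^2\le(e^8\sigma^2)^K$.
\end{lemma}

\begin{proof}
Let $f_U(z)=f(\bar\sigma GU+\sigma z)$, and let $\Pi_k$ project onto Hermite degree $k$. For fixed $U,V$, set $c_k=\E_G\langle\Pi_kf_U,\Pi_kf_V\rangle$. Then $\sum_k|c_k|\le1$ and
\[
\E\|g-q\|^2=\E_{U,V}\sum_{k>K}c_k.
\]
For $t\in[-1,1]$, we have $\sum_kc_kt^k=\E f(X)f(X')$, where $X,X'$ are jointly Gaussian, each has law $\gamma$, and their cross-covariance is $R_t=I_D\otimes(\bar\sigma^2U^\top V+\sigma^2tI_b)$. Mehler's formula gives
\[
\sum_kc_kt^k=\sum_j\langle f_j,R_t^{\otimes j}f_j\rangle,
\]
where the Hermite coefficient tensors $f_j$ of $f$ satisfy $\sum_j|f_j|^2\le1$.

Let $\rho=\|U^\top V\|$ and $t_0=(1-\bar\sigma^2\rho)/\sigma^2\ge1$. For complex $|t|\le t_0$ we have $\|R_t\|\le1$. The right side is thus analytic in this disc and bounded by one, and Cauchy's estimate gives $|c_k|\le t_0^{-k}$. Using this when $t_0\ge2$, and $\sum|c_k|\le1$ otherwise, we obtain
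\[
\sum_{k>K}c_k\le(2/t_0)^K\le(4\sigma^2/\zeta^2)^K,
\qquad
\zeta:=\sqrt{1-\rho^2}=\min_{|y|=1}|U_\perp^\top Vy|.
\]

For $0<x<1$, take an $x$-net of the unit sphere of $\R^b$ with at most $(3/x)^b$ points. If $\zeta\le x$, some net point satisfies $|U_\perp^\top Vy|\le2x$. By (F4), each does so with probability at most $(4x)^{m-b}$. Hence $\Pr(\zeta\le x)\le4^mx^{m-2b}\le(16x)^{m/2}$. Since $2K\le m/4$, integration gives $\E\zeta^{-2K}\le2\cdot256^K$. The claim follows from $2\cdot1024^K\le e^{8K}$.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $\lambda\ge1$ and $\sigma^2=e^{-3\lambda-25}$. Let $E\subseteq\R^{D\times b}$ be Borel with $\gamma(E)\ge e^{-\sigma^2K/4}$, and put $\Phi=\Pr_{U,V}(\bar\sigma GU+\sigma G'V\in E)$. Then
\[
\Pr\big(\Phi<e^{-(2\lambda+17)K}\big)\le3e^{-\lambda K}+e^{-\lfloor m/b\rfloor\sigma^2K/4}.
\]
\end{lemma}

\begin{proof}
Take $g,q$ from Lemma~\ref{lem:smooth} with $f=1_E$. The mean of $g$ is $\bar g=\E_U\psi(GU)$, where $\psi=\mathsf T_{\bar\sigma}1_E$. With $r=r_0=\sigma^2/2$, (F1) gives $\int\psi^{-r}d\gamma\le e^{\sigma^2K/4}$.

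Let $\ell=\lfloor m/b\rfloor$, and let $U_1,\dots,U_\ell$ be disjoint groups of $b$ columns of a uniform orthogonal matrix. Two uses of Jensen's inequality give
\[
\bar g^{-r\ell}\le\exp\big(-r\ell\,\E_U\log\psi(GU)\big)\le\E_{U_1,\dots,U_\ell}\prod_{i=1}^\ell\psi(GU_i)^{-r}.
\]
Given the $U_i$, the matrices $GU_i$ are independent. So $\E\bar g^{-r\ell}\le e^{\ell\sigma^2K/4}$, and $\|q\|\ge\bar g\ge e^{-K}$ except with probability $e^{-\ell\sigma^2K/4}$.

Conditionally on $G$, Lemma~\ref{lem:poly} gives $\E_Vq(G'V)^2\ge e^{-(2\lambda+13)K}\|q\|^2$ except with probability $2e^{-\lambda K}$. Lemma~\ref{lem:smooth} and Markov's inequality give $\E_V(g-q)^2(G'V)\le e^{-(2\lambda+17)K}$ except with probability $e^{-\lambda K}$. Finally, $0\le g\le1$ implies $g\ge g^2\ge q^2/2-(g-q)^2$. Outside the exceptional events,
\[
\Phi=\E_Vg(G'V)\ge\tfrac12e^{-(2\lambda+15)K}-e^{-(2\lambda+17)K}\ge e^{-(2\lambda+17)K}.\qedhere
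\]
\end{proof}

We now return to $\hP$. The next three lemmas each have two parts. Part (a) gives an accurate exponent, and part (b) gives an arbitrarily large exponential rate for the failure probability.

\begin{lemma}\label{lem:one}
Let $L\ge1$ and $Q(A)\ge e^{-L}$. The sample sizes $n_0$ below do not depend on $Q$, $A$ or $D$.
\begin{itemize}
\item[(a)] If $C/L\le\delta\le1$, there is $n_0\le CL/\delta$ such that, with $n_0$ samples, $\Pr(\hP(A)<e^{-(1+\delta)L})\le e^{-c\delta L}$.
\item[(b)] For every $\Lambda\ge1$ there are $\kappa=\kappa(\Lambda)$ and $n_0\le\kappa L$ such that, with $n_0$ samples, $\Pr(\hP(A)<e^{-\kappa L})\le e^{-\Lambda n_0}$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume $Q=\gamma$ and take $n_0=2m+1$. The parameters $m,b,K,\lambda$ are chosen below, and $\sigma$ is as in Lemma~\ref{lem:hit}. In an orthonormal basis of $\R^{n_0}$ starting with $\one/\sqrt{n_0}$, the weights $a\in\cW_{n_0}$ correspond to unit vectors $v\in\R^{2m}$, and
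\[
\Xi a=g_0/\sqrt{n_0}+\sqrt{1-1/n_0}\;[G\ G']\,v,
\]
where $g_0,G,G'$ are independent and standard Gaussian.

Let $A_0=\{y:g_0/\sqrt{n_0}+\sqrt{1-1/n_0}\,y\in A\}$, so that $\gamma(A_0)=\mathsf T_{1/\sqrt{n_0}}1_A(g_0)$. Apply (F1) with $r=K$ and $r_0=1-(K+1)/n_0$, noting that $1/r_0\le1+2K/m$. By Markov's inequality, except with probability $e^{-\lambda K}$,
\[
\gamma(A_0)\ge e^{-L_0},\qquad L_0:=(1+2K/m)L+\lambda.
\]
Condition on such a $g_0$, and shrink $A_0$ until equality holds.

(a) Take $\lambda=1$, so that $\sigma$ is an absolute constant. Put $K=\lfloor\delta L/40\rfloor$, $b=\lceil64L^2/(\sigma^2K)\rceil$ and $m=8b$. If $\delta L$ is large enough, then $\sigma^2K\ge17$, $K\le L\le b$, $n_0\le CL/\delta$ and $L_0\le L+K\le2L$.

For $Y\in\R^{D\times b}$, let $Z(Y)=\Pr_y(Yy\in A_0)$, where $y$ is a uniform unit vector in $\R^b$. Then $\int Z\,d\gamma=e^{-L_0}$. If $\rho$ is the inner product of two independent copies of $y$, (F2) and (F4) give
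\[
\int Z^2d\gamma\le\E e^{-2L_0/(1+|\rho|)}\le e^{-2L_0}\,\E e^{2L_0|\rho|}\le2e^{-2L_0+2L_0^2/b}.
\]
By the Paley--Zygmund inequality, the set $E=\{Z\ge e^{-L_0}/2\}$ satisfies
\[
\gamma(E)\ge\tfrac18e^{-2L_0^2/b}\ge\tfrac18e^{-\sigma^2K/8}\ge e^{-\sigma^2K/4}.
\]
Let $\omega$ be the law of the weight corresponding to the unit vector $v=(\bar\sigma Uy,\sigma Vy)$. Then $\hP_\omega(A)\ge\frac12e^{-L_0}\Phi$. By Lemma~\ref{lem:hit}, this is at least $\frac12e^{-L-20K}$, except with total probability $4e^{-K}+e^{-2\sigma^2K}$. Lemma~\ref{lem:transfer} now gives
\[
\Pr\big(\hP(A)<\tfrac14e^{-L-20K}\big)\le10e^{-2\sigma^2K}\le e^{-\sigma^2K},
\]
which implies (a).

(b) Take $\lambda=17\Lambda+3$, $b=1$, $K=\lceil4(2L+\lambda)/\sigma^2\rceil$ and $m=8K$. Then $L_0\le2L+\lambda\le\sigma^2K/4$ and $m\sigma^2/4\ge\lambda$. Apply Lemma~\ref{lem:hit} to $E=A_0$, and Lemma~\ref{lem:transfer} to the weights corresponding to $v=(\bar\sigma U,\sigma V)$. Since $n_0\le17K$,
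\[
\Pr\big(\hP(A)<\tfrac12e^{-(2\lambda+17)K}\big)\le10e^{-\lambda K}\le e^{-\Lambda n_0}.
\]
The ratio $K/L$ is bounded in terms of $\Lambda$, which proves (b).
\end{proof}

\subsection{Concentration inequalities for plans}

The chosen plan depends on the data, so the lower bound must hold for all unsafe plans at once. We apply double sampling to whole batches, with a ghost sample much larger than the real one, as in \cite{SAB}.

\begin{lemma}\label{lem:unif}
Let $L\ge1$ and $\cA=\{A_\bu:Q(A_\bu)\ge e^{-L}\}$, and form $\hP$ from $n$ samples.
\begin{itemize}
\item[(a)] If $C/L\le\delta\le1$ and $n\ge C\delta^{-2}d(L+\log F)$, then $\Pr(\inf_\cA\hP<e^{-(1+\delta)L})\le e^{-c\delta^2n}$.
\item[(b)] For every $\Lambda\ge1$ there is $\kappa=\kappa(\Lambda)\ge1$ such that, if $n\ge\kappa d(L+\log F)$, then $\Pr(\inf_\cA\hP<e^{-\kappa L})\le e^{-\Lambda n}$.
\end{itemize}
\end{lemma}

\begin{proof}
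Use Lemma~\ref{lem:one} with $\delta/2$ in case (a), and with $17\Lambda$ in case (b). Write its conclusion as $\Pr(\hP(A)<x)\le\eta/2$ for $n_0$ samples. In both cases we may assume $\eta\le2400^{-2}$.

Form $B=\lfloor n/n_0\rfloor\ge d$ disjoint batches of $n_0$ samples. In each batch, draw $M=\lceil8/(x\eta)\rceil$ independent uniform weights and form the $M$ combinations. Call the batch \emph{short} for $A$ if fewer than $xM/2$ of these lie in $A$. By Chebyshev's inequality, a batch is short for a given $A\in\cA$ with probability at most $\eta/2+4/(Mx)\le\eta$.

Let $\mathcal B$ be the event that at least $B/2$ batches are short for some common $A\in\cA$. Draw $B\lceil1/\eta\rceil$ further independent batches. Given the real batches and such an $A$, at most $4B$ of the new batches are short with probability at least $1/2$. So $\Pr(\mathcal B)$ is at most twice the probability that some $A$ has at least $B/2$ short real batches and at most $5B$ short batches in all.

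The total number of batches lies between $B/\eta$ and $3B/\eta$. Condition on them as an unordered collection. By Assumption~\ref{ass:growth}, the sets $A$ have at most
\[
\big(3eFBM/(\eta d)\big)^d\le e^B(3FM/\eta)^d
\]
different traces on their points. For a trace with at most $5B$ short batches, a random ordering puts at least $B/2$ of them among the first $B$ with probability at most $2^B(5\eta)^{B/2}$. Therefore
\[
\Pr(\mathcal B)\le2(3FM/\eta)^d(150\eta)^{B/2}.
\]

Let $\omega$ be the empirical measure of the $BM$ real weight vectors, padded with zeros so that they lie in $\cW_n$. Outside $\mathcal B$ we have $\inf_\cA\hP_\omega\ge x/4$. By Lemma~\ref{lem:transfer},
\[
\Pr\big(\inf\nolimits_\cA\hP<x/8\big)\le4(3FM/\eta)^d(150\eta)^{B/2}\le(3FM/\eta)^d\eta^{B/4}.
\]
Now $B\log(1/\eta)$ is at least $c\delta^2n$ in case (a), and at least $8\Lambda n$ in case (b). Also, $\log(3FM/\eta)$ is at most a constant times $L+\log F$, with a constant depending on $\Lambda$ in case (b). The assumed sample sizes thus make the bound at most $\eta^{B/8}$. The factor $1/8$ in $x/8$ is absorbed by $e^{-\delta L/2}$ in case (a), and by increasing $\kappa$ in case (b).
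\end{proof}

To control the cost, we need an upper bound for only one fixed plan.

\begin{lemma}\label{lem:upper}
Let $Q(A)\le e^{-L}$, and form $\hP$ from $n$ samples.
\begin{itemize}
\item[(a)] If $0<1/L\le\delta\le1$ and $n\ge CL/\delta$, then $\Pr(\hP(A)\ge e^{-(1-\delta)L})\le3e^{-c\delta^2n}$.
\item[(b)] For every $\Lambda\ge1$ there is $\kappa'=\kappa'(\Lambda)$ such that, if $n\ge L\ge\kappa'$, then $\Pr(\hP(A)\ge e^{-L/\kappa'})\le3e^{-\Lambda n}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $1\le j<n$, let $a_1,\dots,a_j$ be independent and uniform on $\cW_n$, and let $\Gamma=\|[a_1\cdots a_j]\|^2$. By (F2), $\E\hP(A)^j\le\E e^{-jL/\Gamma}$. Each $a_i$ equals $\one/n+\sqrt{1-1/n}\,v_i$ for a uniform unit vector $v_i\perp\one$. So (F3) gives
\begin{equation}\label{eq:gram}
\Pr\big(\sqrt\Gamma>1+C\sqrt{j/n}+x\big)\le2e^{-cnx^2}.
\end{equation}

(a) From $1-1/\Gamma\le2(\sqrt\Gamma-1)$ and \eqref{eq:gram},
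\[
\E\hP(A)^j\le3\exp\big(-jL+CjL\sqrt{j/n}+Cj^2L^2/n\big).
\]
Take $j=\lfloor c_1\delta n/L\rfloor$ with a small absolute constant $c_1$. Then $j\ge1$, $\sqrt{j/n}\le\sqrt{c_1}\,\delta$ and $jL/n\le c_1\delta$. The moment is at most $3e^{-jL(1-\delta/2)}$, and Markov's inequality proves (a).

(b) By \eqref{eq:gram}, there is $\Gamma_0(\Lambda)\ge1$ with $\Pr(\Gamma>\Gamma_0)\le2e^{-2\Lambda n}$ for all $j<n$. Put $\kappa'=5\Lambda\Gamma_0$ and $j=\lceil2\Lambda\Gamma_0n/L\rceil\le4\Lambda\Gamma_0n/L<n$. Then $\E\hP(A)^j\le3e^{-2\Lambda n}$ and $jL/\kappa'\le\Lambda n$. Markov's inequality proves (b).
\end{proof}

\subsection{Certifying the chance constraint}\label{sec:guar}

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass:growth} hold, let $P$ be any Gaussian law on $\R^D$, and let $C/\log(1/\epsilon)\le\delta\le1$. Form Problem~\eqref{eq:prog} with $\tau=\epsilon^{1+\delta/2}$ from
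\[
N_s\ge C\delta^{-2}\big(d\log(F/\epsilon)+\log(1/\beta)\big)
\]
independent samples of $P$. With probability at least $1-\beta$, every feasible plan has risk at most $\epsilon$, and the optimal value is at most $J^*(\epsilon^{1+\delta})$.
\end{theorem}

\begin{proof}
Put $L=\log(1/\epsilon)$. By Lemma~\ref{lem:unif}(a) with $\delta/2$, all plans of risk at least $\epsilon$ are infeasible, except with probability $\beta/2$.

Fix a plan $\bu^*$ of risk at most $\epsilon^{1+\delta}$, if there is one. Apply Lemma~\ref{lem:upper}(a) with $(1+\delta)L$ and $\delta/8$. Since $(1-\delta/8)(1+\delta)\ge1+3\delta/4$, we have
\[
\hP(A_{\bu^*})<\epsilon^{1+3\delta/4}\le\tau/4
\]
except with probability $\beta/2$. So the optimal value exceeds $J(\bu^*)$ with probability at most $\beta/2$. Letting $J(\bu^*)$ decrease to $J^*(\epsilon^{1+\delta})$ completes the proof.
\end{proof}

In particular, the combinations of $O(H)$ Gaussian samples meet every collision event of probability greater than $\epsilon$, so they form an $\epsilon$-net.

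No integration is needed to use the theorem. Draw $CH/\tau$ scenarios from the known law $\hP$, and allow a fraction $\tau/2$ of them to collide. By the standard relative-deviation bound \cite{ATC} and a Chernoff bound, this rejects all plans with $\hP(A_\bu)\ge\tau$ and retains $\bu^*$, except with additional probability $\beta$. For \eqref{eq:poly}, with a polytope $\cU$ and a linear cost, the result is a mixed-integer linear program. The factor $1/\epsilon$ is still paid in computation.

We now allow the model to be wrong in three ways at once.

\begin{assumption}\label{ass:robust}
For known $w\in(0,1]$ and $\Delta\ge0$, we have $P=\sum_jw_jP_j$ with all $w_j\ge w$, and there are Gaussian laws $Q_j$ with
\[
P_j\ll Q_j,\qquad\int(dP_j/dQ_j)^2\,dQ_j\le e^\Delta.
\]
The $w_j,P_j,Q_j$ are unknown. After $N_s$ independent samples of $P$ are drawn, an adversary inspects them and replaces at most $wN_s/8$ of them. The planner sees the result, without mode labels.
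\end{assumption}

The data may be far too few to identify the modes. We therefore let each plan choose its own grouping of the samples, and we test that grouping on all its subsets of a fixed size. Put $h=\lceil w^2N_s/4\rceil$, and let $\hP_I$ be formed from the samples with indices in $I$. A \emph{grouping} is a family of $\lfloor1/w\rfloor$ disjoint, possibly empty index sets $S_i$ that together omit at most $wN_s/8$ indices. Define
\[
\widehat R(A):=\min_{\text{groupings}}\ \max\big\{\hP_I(A):\ |I|=h,\ I\subseteq S_i\text{ for some }i\big\}.
\]

\begin{theorem}\label{thm:robust}
There are $C_*,\kappa_1,\kappa_2,\kappa_3$, depending only on $w$ and $\Delta$, with the following property. Let Assumptions~\ref{ass:growth} and~\ref{ass:robust} hold, and let
\[
N_s\ge C_*\big(d\log(F/\epsilon)+\log(1/\beta)\big).
\]
Form Problem~\eqref{eq:prog} with $\widehat R$ in place of $\hP$ and with $\tau=\epsilon^{\kappa_1}$. With probability at least $1-\beta$, every feasible plan satisfies $P(A_\bu)\le\epsilon$, and the optimal value is at most
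\begin{equation}\label{eq:bench}
\inf\{J(\bu):\ \bu\in\cU,\ \max\nolimits_jQ_j(A_\bu)\le\epsilon^{\kappa_2}\}.
\end{equation}
If also $Q_j\ll P_j$ and $\int(dQ_j/dP_j)^2dP_j\le e^\Delta$ for all $j$, then \eqref{eq:bench} is at most $J^*(\epsilon^{\kappa_3})$. With one mode and no corruption, the same conclusions hold for $\hP$ itself.
\end{theorem}

\begin{proof}
Put $L=2\log(1/\epsilon)+\Delta$ and $\Lambda=\Delta+16/w^2$. Take $\kappa,\kappa'$ from Lemmas~\ref{lem:unif}(b) and~\ref{lem:upper}(b), and set $\kappa_1=\kappa(2+\Delta/\log2)$ and $\kappa_2=\kappa'\kappa_1$. Then $\tau\le e^{-\kappa L}$ and $\kappa_2\log(1/\epsilon)\ge\kappa'$. Fix a plan $\bu^*$ feasible for \eqref{eq:bench}. If there is none, omit all statements about $\bu^*$.

Consider the samples before corruption, and condition on their mode labels. Call a set $I$ of $h$ indices from one mode $j$ \emph{misleading} if either
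\begin{itemize}
\item some plan has $Q_j(A_\bu)\ge e^{-L}$ and $\hP_I(A_\bu)<\tau$, or
\item $\hP_I(A_{\bu^*})\ge\tau$.
\end{itemize}
For large $C_*$, the two lemmas bound the probability of this under $Q_j^{\otimes h}$ by $4e^{-\Lambda h}$. By Cauchy--Schwarz, its probability under $P_j^{\otimes h}$ is at most
\[
\big(4e^{\Delta h-\Lambda h}\big)^{1/2}=2e^{-8h/w^2}\le2e^{-2N_s}.
\]
There are at most $2^{N_s}$ index sets, so none is misleading, except with probability $2e^{-N_s}$. By a Chernoff bound, every mode has at least $wN_s/2$ samples, except with probability $w^{-1}e^{-wN_s/8}$. These two probabilities add to at most $\beta$. Assume that neither exception occurs.

Suppose $P(A_\bu)>\epsilon$. Then $P_j(A_\bu)>\epsilon$ for some $j$, and Cauchy--Schwarz gives $Q_j(A_\bu)\ge\epsilon^2e^{-\Delta}=e^{-L}$. Any grouping contains at least $wN_s/4$ uncorrupted samples of mode $j$, so one of its groups contains $h$ of them. That set is not misleading. Hence $\widehat R(A_\bu)\ge\tau$, and $\bu$ is infeasible.

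For $\bu^*$, group the uncorrupted samples by mode. Every tested set comes from one mode and is not misleading, so $\widehat R(A_{\bu^*})<\tau$. Letting $J(\bu^*)$ decrease to \eqref{eq:bench} proves the bound on the value.

Under the reverse divergence bound, $Q_j(A)^2\le e^\Delta P(A)/w$. So we may take $\kappa_3=2\kappa_2+\log_2(e^\Delta/w)$. For the last assertion, apply the estimate for misleading sets to the set of all $N_s$ indices.
\end{proof}

The constants depend on $D$ only through $\Delta$. This is a real restriction: a fixed non-Gaussian perturbation of each of many independent coordinates makes $\Delta$ grow with their number.

\section{LOWER BOUND}

Particular problems, such as a single half-space, can be solved with fewer samples than Theorem~\ref{thm:gauss} asks for. In the worst case its sample size is necessary. The proof combines a random set system, in the spirit of \cite{KPW}, with the standard second-moment bound for detecting a rank-one change of covariance \cite{BR}.

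\begin{theorem}\label{thm:lower}
There are absolute constants $c,C$ with the following property. Let $d\ge64$, $\beta\le1/8$ and $C/\log(1/\epsilon)\le\delta\le c$. There is a problem \eqref{eq:ccp}, with finitely many plans and collision events of VC dimension at most $d$, for which the following holds. Suppose a possibly randomized planner uses $N_s$ independent samples and, for every Gaussian $P$, returns with probability at least $1-\beta$ a plan of risk at most $\epsilon$ and cost at most $J^*(\epsilon^{1+\delta})$. Then
\[
N_s\ge c\,\delta^{-2}\big(d\log(1/\epsilon)+\log(1/\beta)\big).
\]
\end{theorem}

\begin{proof}
Put $L=\log(1/\epsilon)$, which we may assume is large, and $D=\lfloor dL/16\rfloor\ge4L-1$.

\emph{The events.} For $v\in\{\pm1\}^D$, let $C_v=\{s\in\{\pm1\}^D:\langle v,s\rangle\ge\sqrt{DL}/10\}$. Its density $\pi_0$ in the cube is at least $2e^{-L/2}$. To see this, bias each $v_is_i$ to have mean $\sqrt{L/D}/5$. This costs relative entropy at most $L/25$, and by Chebyshev's inequality it gives $C_v$ probability at least $1/2$. Hence $\log(1/\pi_0)\le2(L/25+\log2)$.

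Form $B_v\subseteq C_v$ by keeping each point with probability $2\epsilon/\pi_0\le e^{-L/2}$, independently for all pairs $(v,s)$. By Chernoff's bound, every $B_v$ has density in $(\epsilon,3\epsilon)$, except with probability $2^{D+1}\exp(-\epsilon2^D/6)<1/2$.

If $d$ points are shattered, then at least $2^{d-1}\ge d$ of the sets $B_v$ each contain at least half of them. A union bound over $d$ points and $d$ indices $v$ shows that this has probability at most $(4^D2^de^{-dL/4})^d<1/2$. We may therefore fix sets $B_v$ with the stated densities and with VC dimension less than $d$.

Plan $v$ has cost $0$ and collision event $A_v=\{\xi\in\R^D:\sign\xi\in B_v\}$. Add a plan ``stop'' with cost $1$ and empty collision event. The VC dimension is at most $d$. Under $\gamma$, every plan $v$ has risk greater than $\epsilon$, so the planner must stop with probability at least $1-\beta$.

\emph{The alternatives.} Put $\theta=2704\,\delta\le1/2$ and $Q_v=\mathcal N(0,I-\theta vv^\top/D)$. With $Y=\langle v,\xi\rangle/\sqrt D$, we have $dQ_v/d\gamma\le\sqrt2\,e^{-\theta Y^2/2}$. Under $\gamma$, given $\sign\xi=s\in C_v$, the variable $Y$ has the law of $\sum_iv_is_i|g_i|/\sqrt D$ for a standard Gaussian vector $g$. This is a $1$-Lipschitz function of $g$ with mean at least $\sqrt L/13$. Thus $Y\ge\sqrt L/26$, except with conditional probability $e^{-L/1352}$. It follows that
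\[
Q_v(A_v)\le3\epsilon\sqrt2\,\big(e^{-\theta L/1352}+e^{-L/1352}\big)\le9\epsilon^{1+2\delta}\le\epsilon^{1+\delta}.
\]
Under $Q_v$, the planner may therefore stop with probability at most $\beta$.

\emph{Testing.} Let $\bar Q$ be the average of $Q_v^{\otimes N_s}$ over $v$, and let $v,v'$ be independent and uniform. Gaussian integration gives
\[
1+\chi^2\big(\bar Q\,\|\,\gamma^{\otimes N_s}\big)
=\E\Big(1-\frac{\theta^2\langle v,v'\rangle^2}{D^2}\Big)^{-N_s/2}
\le\E\exp\Big(\frac{N_s\theta^2\langle v,v'\rangle^2}{D^2}\Big).
\]
If $N_s\theta^2\le D/4$, the right side is at most $(1-2N_s\theta^2/D)^{-1/2}\le\sqrt2$. The total variation distance is then below $1/3$, whereas the planner shows that it is at least $1-2\beta$. Hence $N_s>D/(4\theta^2)$.

Finally, the relative entropy of $Q_v$ with respect to $\gamma$ is at most $\theta^2$. The two-point bound \cite[Thm.~2.2]{Tsy} gives $\beta\ge\frac14e^{-N_s\theta^2}$, so $N_s\ge\log(1/\beta)/(3\theta^2)$. Averaging the two lower bounds proves the theorem.
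\end{proof}

\section{CASE STUDIES}

Three analytic examples explain the form of the results.

\begin{example}[Choosing a face in advance]
A robot must occupy a position $x\in[-1,1]$. The obstacle is $[\xi-r,\xi+r]$, with $\xi\sim\mathcal N(0,1)$ and $r=\epsilon^2$. Every position has risk at most $\epsilon^2$. Yet each of the two conditions $x>\xi+r$ and $x<\xi-r$ fails with probability greater than $0.15$. For small $\epsilon$, a formulation that selects the face before $\xi$ is realized is thus infeasible, even with exact moments. By Theorem~\ref{thm:gauss} with $\delta=1$, Problem~\eqref{eq:prog} has the unconstrained optimal value with probability at least $1-\beta$, from $O(\log(1/\epsilon)+\log(1/\beta))$ samples.
\end{example}

\begin{example}[The fitted Gaussian can be unsafe]
Let $P=\gamma$ and $A=\{\xi:\big||\xi|^2/D-1\big|\le D^{-1/4}\}$. Fix $N_s$ and let $D\to\infty$, so that $P(A)\to1$. A draw from the fitted Gaussian has the form $\Xi a$ for a Gaussian weight vector $a$ independent of $\Xi$. Since $\Xi^\top\Xi/D\to I$, we have $|\Xi a|^2/D\to|a|^2$, which has a continuous law. The fitted probability of $A$ therefore tends to zero in probability. Simulating from the fitted Gaussian cannot give a guarantee independent of $D$. The constraint $\sum_ia_i^2=1$ prevents this failure.
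\end{example}

\begin{example}[A wrong model forces a power of $\epsilon$]
Let $\epsilon\le1/4$ and $\gamma(A)=\epsilon^2$. Let $P'$ give mass $2\epsilon$ to $A$ and be proportional to $\gamma$ both on $A$ and on its complement. The laws $\gamma$ and $P'$ satisfy the two-sided condition of Theorem~\ref{thm:robust}, with $w=1$ and $\Delta=\log5$. Their total variation distance is at most $2\epsilon$. Consider a cheap plan with collision event $A$ and an expensive plan that never collides. A planner that is safe at level $\epsilon$ and competes with $J^*(\epsilon^2)$ must distinguish the two laws, so it needs $N_s\ge(1-2\beta)/(2\epsilon)$. Logarithmic sample size on this class thus requires $\kappa_3>2$.
\end{example}

\section{CONCLUSIONS}

A Gaussian model lets a planner certify risk $\epsilon$ from $O(d\log(1/\epsilon)+\log(1/\beta))$ samples, for collision events of VC dimension $d$ and any dimension of the uncertainty, while competing with the optimum at a power of $\epsilon$. In the range of Theorem~\ref{thm:lower}, we determined the trade-off between this power and the sample size up to constants. Under Assumption~\ref{ass:robust}, the saving persists with several unlabeled modes, bounded model error and corrupted data. The constants in our proofs are far too large for direct use, and $\widehat R$ is defined by exhaustive search. Calibrating the threshold $\tau$ and finding an efficient robust rule are the main steps that remain before the method can be used on a vehicle.

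\begin{thebibliography}{99}\small

\bibitem{CG} M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, 2008.

\bibitem{ATC} T.~Alamo, R.~Tempo, and E.~F. Camacho, ``Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.

\bibitem{Sessa} P.~G. Sessa, D.~Frick, T.~A. Wood, and M.~Kamgarpour, ``From uncertainty data to robust policies for temporal logic planning,'' in \emph{Proc. HSCC}, 2018.

\bibitem{HW} D.~Haussler and E.~Welzl, ``$\epsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, 1987.

\bibitem{LK19} V.~Lefkopoulos and M.~Kamgarpour, ``Using uncertainty data in chance-constrained trajectory planning,'' in \emph{Proc. European Control Conference}, 2019. arXiv:1904.12825.

\bibitem{BOW} L.~Blackmore, M.~Ono, and B.~C. Williams, ``Chance-constrained optimal path planning with obstacles,'' \emph{IEEE Trans. Robot.}, vol.~27, 2011.

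\bibitem{LK21} V.~Lefkopoulos and M.~Kamgarpour, ``Trajectory planning under environmental uncertainty with finite-sample safety guarantees,'' \emph{Automatica}, vol.~131, 2021. arXiv:2108.06250.

\bibitem{RAK} K.~Ren, H.~Ahn, and M.~Kamgarpour, ``Chance-constrained trajectory planning with multimodal environmental uncertainty,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023. arXiv:2503.06779.

\bibitem{NS} A.~Nemirovski and A.~Shapiro, ``Scenario approximations of chance constraints,'' in \emph{Probabilistic and Randomized Methods for Design under Uncertainty}. Springer, 2006.

\bibitem{CDLS} J.~Choi, A.~Deo, C.~Lagoa, and A.~Subramanyam, ``Decision scaling for rare chance-constrained programs,'' arXiv:2603.17344, 2026.

\bibitem{LL} H.~Lam and F.~Li, ``Parametric scenario optimization under limited data: A distributionally robust optimization view,'' arXiv:1904.11626, 2019.

\bibitem{LR} G.~J. Lieberman and G.~J. Resnikoff, ``Sampling plans for inspection by variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~50, 1955.

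\bibitem{GO} S.~G. Ghurye and I.~Olkin, ``Unbiased estimation of some multivariate probability densities and related functions,'' \emph{Ann. Math. Statist.}, vol.~40, 1969.

\bibitem{KR} B.~Klartag and O.~Regev, ``Quantum one-way communication can be exponentially stronger than classical communication,'' in \emph{Proc. STOC}, 2011.

\bibitem{CW} A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \emph{Math. Res. Lett.}, vol.~8, 2001.

\bibitem{Borell} C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, 1982.

\bibitem{CDP} W.-K. Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol.~280, 2015.

\bibitem{Ver} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

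\bibitem{DG} S.~Dasgupta and A.~Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Structures Algorithms}, vol.~22, 2003.

\bibitem{SAB} J.~Shawe-Taylor, M.~Anthony, and N.~L. Biggs, ``Bounding sample size with the Vapnik--Chervonenkis dimension,'' \emph{Discrete Appl. Math.}, vol.~42, 1993.

\bibitem{KPW} J.~Koml\'os, J.~Pach, and G.~Woeginger, ``Almost tight bounds for $\epsilon$-nets,'' \emph{Discrete Comput. Geom.}, vol.~7, 1992.

\bibitem{BR} Q.~Berthet and P.~Rigollet, ``Optimal detection of sparse principal components in high dimension,'' \emph{Ann. Statist.}, vol.~41, 2013.

\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
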